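\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\R{\mathbb R}
\newcommand\XX{\mathcal X}
\newcommand\opS{\mathtt S}
\newcommand\opD{\mathtt D}
\newcommand\opE{\mathtt E}
\newcommand\opZ{\mathtt Z}
\newcommand\Xad{X_{\textup{ad}}}
\newcommand\Uad{U_{\textup{ad}}}
\newcommand\dual[2]{\langle #1,#2\rangle}
\newcommand\sign{\operatorname{sign}}
\newcommand\dv{\operatorname{div}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Inverse optimal control without regularization:\\
M-stationarity for bang-bang and singular controls}
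\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reconstruction of the desired state and the source in an optimal control problem for Poisson's equation with constant control bounds and no control cost. The desired states are Lipschitz continuous, the parameter set is convex, and the upper level objective is a differentiable function of parameter and state. We show that every local minimizer is M-stationary, in every space dimension and without any assumption on the switching structure of the lower level control. One of the multipliers is a distribution on the zero set of the switching function, and it need not be a measure. The proof applies Brouwer's theorem to multipliers built from secants of the solution map. Afterwards, we derive a pointwise form of the conditions in one and two dimensions. Upper level objectives which also track the control are covered at bang-bang minimizers if the observed control is sufficiently regular. An example shows that the result can fail for such objectives if the control is singular.
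\end{abstract}

\section{What remains of stationarity without regularization?}

In inverse optimal control, one looks for those parameters of an optimal control problem for which its solution fits given observations. Here, the lower level problem is
\begin{equation}\label{eq:P}\tag{P$(x)$}
\begin{aligned}
\tfrac12\|y-y_{\textup d}-\opD x\|_{L^2(\Omega)}^2&\,\to\,\min_{y,u}\\
-\Delta y&\,=\,\opE x+u\\
-1\,\le\,u&\,\le\,1\quad\text{a.e.\ on }\Omega
\end{aligned}
\end{equation}
with homogeneous Dirichlet conditions. The parameter $x$ enters the desired state and the source through linear operators $\opD$ and $\opE$. With $\psi^y(x)$ denoting the optimal state, the upper level problem reads
\begin{equation}\label{eq:IOC}\tag{IOC}
\begin{aligned}
F(x,y)&\,\to\,\min_{x,y}\\
x&\,\in\,\Xad\\
y&\,=\,\psi^y(x).
\end{aligned}
\end{equation}

Mehlitz and Wachsmuth \cite{MW} introduced this lower level problem as an example for their existence theory. Their optimality conditions, on the other hand, require a Tikhonov term $\frac\sigma2\|u\|^2_{L^2(\Omega)}$ with $\sigma>0$ in the lower level objective. In that setting, local minimizers are C-stationary, see also \cite{DHMW,HW19}, and M-stationarity is posed as an open question in \cite{MW}. Harder and Wachsmuth \cite{HW22} verified it for certain problems with $\sigma>0$. The recent analysis of a sparse lower level in \cite{CDJ} keeps the Tikhonov term as well. We are not aware of any stationarity system which is known to hold at all local minimizers in the case $\sigma=0$.

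The obstacle is the structure of the optimal control $\bar u$. It equals the sign of a switching function $\bar p$ wherever the latter does not vanish. The zero set of $\bar p$ may contain critical points, and it may have positive measure, in which case $\bar u$ can take intermediate values (singular controls). Moreover, the switches of $\bar u$ may accumulate (chattering). Christof and Wachsmuth \cite{CW} obtained directional derivatives of solution maps in bang-bang control under nondegeneracy assumptions on $\bar p$. The dual of \eqref{eq:P} is a fourth-order variational inequality of the second kind. For its second-order relatives, regularization was used in \cite{DlR} to derive optimality conditions, while the sharper results of \cite{DlRM,CM} need assumptions on the zero set. The surface term which we find below appears in \cite{CM,CW} under the respective assumptions.

Our main result, Theorem~\ref{thm:main}, needs no such assumption. Under Assumption~\ref{ass}, each local minimizer of \eqref{eq:IOC} possesses multipliers $q$ and $w$ which solve the adjoint equations and satisfy, in a weak sense,
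\[
w\,\bar p=0,\qquad q\,(1-|\bar u|)=0,\qquad w\,\nabla\bar p=q\,\nabla\bar u,\qquad w\,q\ge0 .
\]
In addition, $w$ is nonpositive on all switching functions which are compatible with $\bar u$. The first, second, and fourth relation correspond to C-stationarity in \cite{MW}. The third one describes the motion of the switching set, and it makes sense however irregular this set is. The additional sign condition is of Mordukhovich type. In dimensions one and two, the system forces $q$ to vanish at all degenerate switching points, see Theorem~\ref{thm:pointwise}. For a class of planar configurations which includes singular regions with arbitrary boundary, it rules out all directions of first-order descent, see Proposition~\ref{prop:exact}.

The multipliers are not obtained from stationary points of approximating problems. We attach a multiplier to each \emph{secant} of a smoothed solution map and move both end points of the secant. One end point follows the upper level parameter. The other one follows perturbations whose first-order effect is known. Brouwer's theorem then selects a secant whose multiplier is right for all these perturbations at once. The selection step is the Gale--Nikaido--Debreu lemma of equilibrium theory \cite{Debreu}. The idea of using a fixed point theorem to go beyond M-stationarity is due to Harder \cite{Harder}, who interpolated between the multipliers of the finitely many branches of a finite-dimensional complementarity problem. The perturbations behind the third relation are the domain variations of shape optimization.

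Two restrictions in comparison with the example in \cite{MW} should be noted. We use constant control bounds and Lipschitz continuous desired states. Furthermore, the upper level objective in \cite{MW} contains the term $\frac12\|u-u_{\textup o}\|^2_{L^2(\Omega)}$. We cover this term if $\bar u$ is bang-bang and $u_{\textup o}$ is regular, see Corollary~\ref{cor:tracking}. Example~\ref{ex:singular} shows that the first of these two requirements cannot be dropped.

\section{Notation and preliminaries}

Throughout, $\Omega\subset\R^d$, $d\ge1$, is a bounded domain. Norm and inner product of $L^2(\Omega)$ are written as $\|\cdot\|$ and $(\cdot,\cdot)$, dual pairings as $\dual\cdot\cdot$, and $r_-:=\max(-r,0)$. The normal cone of convex analysis to a set $A$ is denoted by $\mathcal N_A$. We work in the Hilbert space
\[
V:=\{v\in H^1_0(\Omega)\,|\,\Delta v\in L^2(\Omega)\},\qquad\|v\|_V:=\|\Delta v\|.
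\]
It embeds continuously into $H^2_{\textup{loc}}(\Omega)$ and compactly into $H^1_0(\Omega)$, and it contains all compactly supported functions from $H^2(\Omega)$. Multiplication by $\varphi\in C_c^\infty(\R^d)$ is continuous on $V$. If $d\le3$, then $H^2_{\textup{loc}}(\Omega)$ is an algebra of locally $\frac12$-H\"older continuous functions, in which one may divide by functions without zeros. In this case, weak convergence in $V$ implies locally uniform convergence.

The operator $\opS:=(-\Delta)^{-1}\colon L^2(\Omega)\to V$ is an isometric isomorphism. Its adjoint $V^\star\to L^2(\Omega)$ extends it and is denoted by $\opS$, too. Accordingly, for $\mu\in L^2(\Omega)$, the functional $-\Delta\mu\in V^\star$ is given by $\dual{-\Delta\mu}{v}:=(\mu,-\Delta v)$.

We will use the Gale--Nikaido--Debreu lemma in the following form.

\begin{lemma}\label{lem:gnd}
Let $\Lambda\subset\R^n$ be the standard simplex, and let $g\colon\Lambda\to\R^n$ be continuous with $\lambda\cdot g(\lambda)\ge-\delta$ for all $\lambda\in\Lambda$. Then, there is $\lambda\in\Lambda$ with $g_i(\lambda)\ge-\delta$ for $i=1,\dots,n$.
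\end{lemma}
\begin{proof}
The map which sends $\lambda$ to the projection of $\lambda-g(\lambda)$ onto $\Lambda$ has a fixed point by Brouwer's theorem. At this point, $g(\lambda)\cdot(\lambda'-\lambda)\ge0$ holds for all $\lambda'\in\Lambda$. Now, insert the vertices for $\lambda'$.
\end{proof}

\section{A multiplier rule based on secants}

The following assumption is in force in the remainder of the paper.

\begin{assumption}\label{ass}
The set $\Xad$ is a convex subset of a Banach space $\XX$. We have $y_{\textup d}\in W^{1,\infty}(\Omega)$, and the operators $\opD\colon\XX\to W^{1,\infty}(\Omega)$ and $\opE\colon\XX\to L^2(\Omega)$ are linear and bounded. The functional $F\colon\XX\times L^2(\Omega)\to\R$ is Fr\'echet differentiable.
\end{assumption}

In \cite{MW}, one has $\XX=\R^n\times L^2(\Omega)$, $\opD x=\sum_i x_i^wf^i$, and $\opE x=x^s$. For $\mu\in L^2(\Omega)$, we write $\opD^\star\mu\in\XX^\star$ for the functional $h\mapsto(\mu,\opD h)$.

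\subsection{The lower level problem}

Set $\Uad:=\{u\in L^2(\Omega)\,|\,|u|\le1\text{ a.e.}\}$ and $\opZ:=\opD-\opS\opE$. Let $\Pi$ be the projection in $L^2(\Omega)$ onto the closed, convex set $\opS\Uad$. Then, \eqref{eq:P} is uniquely solvable with
\[
\psi^y(x)=\opS\opE x+\Pi(y_{\textup d}+\opZ x).
\]
Since $\psi^y$ is Lipschitz continuous, the local minimizers of \eqref{eq:IOC} correspond to those of $\vartheta(x):=F(x,\psi^y(x))$ on $\Xad$. We define
\[
\mathcal G:=\{(p,u)\in V\times\Uad\,|\,up=|p|\text{ a.e.\ on }\Omega\}.
\]

\begin{lemma}\label{lem:lower}
Let $z\in L^2(\Omega)$, $u\in\Uad$, and $p:=\opS(z-\opS u)$. Then, $\Pi(z)=\opS u$ holds if and only if $(p,u)\in\mathcal G$. In this case, $p=:p(z)$ minimizes $\frac12\|\Delta v+z\|^2+\|v\|_{L^1(\Omega)}$ over $v\in V$.
\end{lemma}
\begin{proof}
The projection is characterized by $(z-\opS u,\opS(u'-u))=(p,u'-u)\le0$ for all $u'\in\Uad$, which means $up=|p|$. Due to $\Delta p+z=\opS u$, we have $(\Delta p+z,\Delta v)+(u,v)=0$ for all $v\in V$. As $u$ is a subgradient of the $L^1$-norm at $p$, the last claim follows.
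\end{proof}

From now on, we fix $\bar x\in\Xad$ and put $\bar z:=y_{\textup d}+\opZ\bar x$, $\bar y:=\psi^y(\bar x)$, and $\bar p:=p(\bar z)$. The optimal control of \eqref{eq:P} for $x=\bar x$ is denoted by $\bar u$. The \emph{switching function} $\bar p$ solves $-\Delta\bar p=y_{\textup d}+\opD\bar x-\bar y$. Thus, $\bar p\in H^3_{\textup{loc}}(\Omega)$, and $\bar p\in C^{2,1/2}_{\textup{loc}}(\Omega)$ if $d\le3$. The switching functions which are compatible with $\bar u$ form the convex cone
\[
N:=\{\pi\in V\,|\,\bar u\pi=|\pi|\text{ a.e.\ on }\Omega\}=V\cap\mathcal N_{\Uad}(\bar u).
\]

\begin{definition}
We call $(v,\xi)\in V\times V^\star$ a \emph{tangent pair} if there are $(p_t,u_t)\in\mathcal G$ for all small $t>0$ such that $(p_t-\bar p)/t\to v$ in $V$ and $(u_t-\bar u)/t\to\xi$ in $V^\star$ as $t\downarrow0$.
\end{definition}

For a tangent pair, Lemma~\ref{lem:lower} gives $\Pi(\opS u_t-\Delta p_t)=\opS u_t$. Since $\Pi$ is Lipschitz continuous, we obtain
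\begin{equation}\label{eq:tangent}
\Pi(\bar z+tk)=\Pi(\bar z)+t\,\opS\xi+o(t)\qquad\text{for }k:=\opS\xi-\Delta v.
\end{equation}
The set of all tangent pairs is not convex in general, but it contains a large convex cone.

\begin{lemma}\label{lem:cone}
Let $s\in\R$, $\pi\in N$, and $W\in C_c^\infty(\Omega;\R^d)$. Let $\zeta\in L^\infty(\Omega)$ satisfy $|\zeta|\le C(1-|\bar u|)$ for some $C>0$. Then,
\begin{equation}\label{eq:pairs}
(v,\xi):=\bigl(s\bar p+\pi+W\cdot\nabla\bar p,\ \zeta+W\cdot\nabla\bar u\bigr)
\end{equation}
is a tangent pair, where $\dual{W\cdot\nabla\bar u}{q}:=-\int_\Omega\bar u\dv(qW)\,\mathrm d\omega$ for $q\in V$.
\end{lemma}
\begin{proof}
Almost everywhere, we have $\bar p=\pi=0$ on $\{|\bar u|<1\}$ and $\zeta=0$ on $\{|\bar u|=1\}$. Hence, $((1+ts)\bar p+t\pi,\bar u+t\zeta)\in\mathcal G$ for small $t>0$. For such $t$, the map $\Phi_t:=\mathrm{id}+tW$ is a diffeomorphism of $\Omega$ which equals the identity outside $\operatorname{supp}W$. Thus,
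\[
(p_t,u_t):=\bigl(((1+ts)\bar p+t\pi)\circ\Phi_t,\ (\bar u+t\zeta)\circ\Phi_t\bigr)\in\mathcal G .
\]
Choose a smooth open set $\Omega'$ with $\operatorname{supp}W\subset\Omega'\Subset\Omega$. The operators $f\mapsto f\circ\Phi_t$ are uniformly bounded on $H^2(\Omega')$ and on $L^2(\Omega)$. The operators $f\mapsto(f\circ\Phi_t-f)/t$ are uniformly bounded from $H^3(\Omega')$ to $H^2(\Omega')$ and, by a change of variables in the pairing, from $L^2(\Omega)$ to $H^{-1}(\Omega)$. For smooth $f$, the two families converge to $f$ and $W\cdot\nabla f$, respectively. By density, this holds for all $f$ in the indicated spaces. The claim follows from $\bar p\in H^3(\Omega')$, $\pi\in H^2(\Omega')$, and $H^{-1}(\Omega)\hookrightarrow V^\star$.
\end{proof}

\subsection{Secant multipliers}

Set $a:=F'_y(\bar x,\bar y)\in L^2(\Omega)$. With each $\mu\in L^2(\Omega)$, we associate
\begin{equation}\label{eq:qw}
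q:=\opS(a-\mu)\in V,\qquad w:=-\Delta\mu\in V^\star .
\end{equation}
Let $M$ be the set of all $\mu\in L^2(\Omega)$ such that $\dual w{\varphi q}\ge0$ holds for all nonnegative $\varphi\in C_c^\infty(\R^d)$.

\begin{lemma}\label{lem:compact}
The set $M$ is weakly compact.
\end{lemma}
\begin{proof}
We have
\[
\dual w{\varphi q}=(\mu,\varphi(a-\mu))-(\mu,2\nabla\varphi\cdot\nabla q+q\Delta\varphi).
\]
Choosing $\varphi=1$ on $\Omega$ shows $\|\mu\|\le\|a\|$ on $M$. For $\varphi\ge0$, the first term is concave and continuous in $\mu$. The second one is weakly sequentially continuous since $V\hookrightarrow H^1_0(\Omega)$ is compact. Thus, $M$ is bounded and weakly sequentially closed.
\end{proof}

For $\varepsilon>0$, put $\beta_\varepsilon(r):=r/\sqrt{r^2+\varepsilon^2}$. The derivative $\beta_\varepsilon'$ is even, positive, bounded, and Lipschitz continuous. It satisfies $\int_\R\beta_\varepsilon'=2$ and $\beta'_\varepsilon(r)\le\varepsilon^2/|r|^3$. Let $p_\varepsilon(z)$ be the minimizer of $\frac12\|\Delta v+z\|^2+\int_\Omega\sqrt{v^2+\varepsilon^2}\,\mathrm d\omega$ over $v\in V$. Its optimality condition reads
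\[
\Pi_\varepsilon(z):=z+\Delta p_\varepsilon(z)=\opS\beta_\varepsilon(p_\varepsilon(z)).
\]
Up to an isometry, $p_\varepsilon$ is a proximal map. Hence, it is nonexpansive from $L^2(\Omega)$ to $V$. We add the quadratic growth inequalities at the two minimizers $p(z)$ and $p_\varepsilon(z)$ and use $0\le\sqrt{r^2+\varepsilon^2}-|r|\le\varepsilon$ to find
\begin{equation}\label{eq:error}
\|\Pi_\varepsilon(z)-\Pi(z)\|=\|p_\varepsilon(z)-p(z)\|_V\le\sqrt{\varepsilon|\Omega|}.
\end{equation}

Given $z^0,z^1\in L^2(\Omega)$, we set $p^i:=p_\varepsilon(z^i)$ for $i=0,1$ and
\begin{equation}\label{eq:gamma}
\gamma:=\int_0^1\beta_\varepsilon'\bigl((1-s)p^0+sp^1\bigr)\,\mathrm ds\in L^\infty(\Omega).
\end{equation}
Due to $\gamma\ge0$, there is a unique $q\in V$ with
\begin{equation}\label{eq:secant_equation}
\forall v\in V\colon\qquad(\Delta q,\Delta v)+(\gamma q,v)=(a,-\Delta v).
\end{equation}
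We call $\mu_\varepsilon(z^0,z^1):=\opS(\gamma q)$ the \emph{secant multiplier}. Equation \eqref{eq:secant_equation} states $-\Delta q=a-\mu_\varepsilon(z^0,z^1)$. Hence, the notation agrees with \eqref{eq:qw}, and we have $w=\gamma q$.

\begin{lemma}\label{lem:secant}
The map $\mu_\varepsilon\colon L^2(\Omega)^2\to L^2(\Omega)$ is continuous, takes values in $M$, and satisfies
\[
\bigl(a,\Pi_\varepsilon(z^1)-\Pi_\varepsilon(z^0)\bigr)=\bigl(\mu_\varepsilon(z^0,z^1),z^1-z^0\bigr).
\]
\end{lemma}
\begin{proof}
The function $\gamma$ is uniformly bounded and depends continuously on $(z^0,z^1)$ in $L^2(\Omega)$. If $\tilde q$ solves \eqref{eq:secant_equation} with $\tilde\gamma$ in place of $\gamma$, then $\|\tilde q-q\|_V\le C\|(\tilde\gamma-\gamma)q\|$. Thus, dominated convergence yields the continuity of $q$ and of $\mu:=\mu_\varepsilon(z^0,z^1)=a+\Delta q$. From $\dual w{\varphi q}=\int_\Omega\varphi\gamma q^2\,\mathrm d\omega$, we get $\mu\in M$. Finally, $e:=\Pi_\varepsilon(z^1)-\Pi_\varepsilon(z^0)$ equals both $\opS(\gamma(p^1-p^0))$ and $z^1-z^0+\Delta(p^1-p^0)$. Therefore,
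\[
(a,e)=(-\Delta q,e)+(\mu,e)=(q,\gamma(p^1-p^0))+(\mu,z^1-z^0)-(\gamma q,p^1-p^0)=(\mu,z^1-z^0).\qedhere
\]
\end{proof}

\subsection{The multiplier rule}

In the plane, the secant multipliers carry an additional piece of information. For $d=2$, let $T_0$ be the set of all $\omega\in\Omega$ with $\bar p(\omega)=0$, $\nabla\bar p(\omega)=0$, and $\det\nabla^2\bar p(\omega)>0$. For $\omega\in T_0$, we fix a disc $B_\omega\subset\Omega$ around $\omega$ which contains no other zero of $\bar p$. On this disc, $\bar u$ has a constant value $\bar u(\omega)\in\{-1,1\}$. We consider the condition
\begin{equation}\label{eq:mass}
\forall\varphi\in C_c^\infty(B_\omega)\colon\qquad
|\dual w\varphi|\le\kappa(\omega)\,|q(\omega)\varphi(\omega)|,\qquad
\kappa(\omega):=\frac{4\pi}{\sqrt{\det\nabla^2\bar p(\omega)}},
\end{equation}
where $\pi$ is the circle constant. It states that $w=w_\omega\delta_\omega$ on $B_\omega$ with $|w_\omega|\le\kappa(\omega)|q(\omega)|$. For $d\ne2$, we set $T_0:=\varnothing$.

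\begin{theorem}\label{thm:rule}
Let $\bar x$ be a local minimizer of \eqref{eq:IOC}, and let $\mathcal C$ be a convex cone of tangent pairs. Let $J\subset T_0$ be a finite, possibly empty set such that, for each $(v,\xi)\in\mathcal C$, the function $\opS\xi-\Delta v$ is $\frac12$-H\"older continuous near $J$. Then, there is $\mu\in M$ such that $q$ and $w$ from \eqref{eq:qw} satisfy \eqref{eq:mass} for all $\omega\in J$ as well as
\begin{align}
\forall h\in\Xad-\{\bar x\}\colon&\qquad\dual{F'_x(\bar x,\bar y)+\opD^\star\mu+\opE^\star q}{h}\ge0,\label{eq:rule_x}\\
\forall(v,\xi)\in\mathcal C\colon&\qquad\dual\xi q-\dual wv\ge0.\label{eq:rule_C}
\end{align}
\end{theorem}
\begin{proof}
Each of the asserted conditions describes a weakly closed set of functions $\mu$. By Lemma~\ref{lem:compact} and the finite intersection property, it suffices to satisfy \eqref{eq:mass} on $J$, \eqref{eq:rule_x} for finitely many $h_1,\dots,h_n$, and \eqref{eq:rule_C} for finitely many pairs $(v_1,\xi_1),\dots,(v_l,\xi_l)$. Put $k_j:=\opS\xi_j-\Delta v_j$. By \eqref{eq:qw}, the left-hand sides of these $n+l$ inequalities are
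\[
\begin{aligned}
G_i(\mu)&:=\dual{F_x'(\bar x,\bar y)}{h_i}+(a,\opS\opE h_i)+(\mu,\opZ h_i),&&i=1,\dots,n,\\
G_{n+j}(\mu)&:=(a,\opS\xi_j)-(\mu,k_j),&&j=1,\dots,l.
\end{aligned}
\]

\emph{Choice of a secant.} For $\lambda$ in the standard simplex $\Lambda\subset\R^{n+l}$, we set
\[
h:=\sum_{i=1}^n\lambda_ih_i,\qquad
\xi:=\sum_{j=1}^l\lambda_{n+j}\xi_j,\qquad
k:=\sum_{j=1}^l\lambda_{n+j}k_j .
\]
For $t\in(0,1)$, we further set $\varepsilon:=t^4$ and
\[
z^0:=\bar z+tk,\qquad z^1:=\bar z+t\opZ h,\qquad\mu^t(\lambda):=\mu_\varepsilon(z^0,z^1).
\]
As $\mathcal C$ is a convex cone, \eqref{eq:tangent} holds for $k$ and $\xi$. The difference quotients of $\Pi$ are Lipschitz continuous in $\lambda$, uniformly in $t$. Hence, the remainder in \eqref{eq:tangent} is uniform on $\Lambda$. Using Lemma~\ref{lem:secant}, \eqref{eq:error}, \eqref{eq:tangent}, and the differentiability of $F$ in this order, we obtain
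\begin{align*}
\lambda\cdot G(\mu^t(\lambda))
&=\dual{F'_x(\bar x,\bar y)}h+(a,\opS\opE h)+\tfrac1t\bigl(a,\Pi_\varepsilon(z^1)-\Pi_\varepsilon(z^0)\bigr)+(a,\opS\xi)\\
&=\dual{F'_x(\bar x,\bar y)}h+(a,\opS\opE h)+\tfrac1t\bigl(a,\Pi(z^1)-\Pi(\bar z)\bigr)+o(1)\\
&=\tfrac1t\bigl(\vartheta(\bar x+th)-\vartheta(\bar x)\bigr)+o(1)
\end{align*}
as $t\downarrow0$, uniformly on $\Lambda$. We have $\bar x+th\in\Xad$ by convexity, so the last quotient is nonnegative for all small $t$ and all $\lambda$. Lemma~\ref{lem:gnd} provides $\lambda^t\in\Lambda$ such that all components of $G(\mu^t(\lambda^t))$ are bounded from below by $-o(1)$. Along a sequence $t\downarrow0$, the functions $\mu^t(\lambda^t)$ converge weakly to some $\mu\in M$, and $G(\mu)\ge0$ follows.

\emph{Verification of \eqref{eq:mass}.} Let $d=2$ and $\omega\in J$. Denote by $z_t^i$, $p_t^i$, $\gamma_t$, and $q_t$ the quantities which belong to $\lambda^t$. Then, $p_t^i\to\bar p$ and $q_t\to q$ hold locally uniformly, and $\gamma_tq_t\rightharpoonup w$ in $V^\star$. From $\beta_\varepsilon'(r)\le\varepsilon^2/|r|^3$, we infer $\gamma_t\to0$ locally uniformly on $B_\omega\setminus\{\omega\}$. Next, we have
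\[
-\Delta(p_t^i-\bar p)=(z_t^i-\bar z)-\opS\bigl(\beta_\varepsilon(p_t^i)-\bar u\bigr).
\]
The first term tends to zero in $C^{0,1/2}$ near $\omega$ by the assumption on $\mathcal C$. The second one tends to zero in $L^2(\Omega)$ and is bounded in $V$, so it tends to zero in $C^{0,1/2}_{\textup{loc}}(\Omega)$. Interior Schauder estimates yield $p_t^i\to\bar p$ in $C^2$ near $\omega$.

Since $\beta_\varepsilon'$ is even, we may assume that $H:=\nabla^2\bar p(\omega)$ is positive definite. Fix $\delta\in(0,1)$ and a sufficiently small disc $B$ around $\omega$. For small $t$, each convex combination $p$ of $p_t^0$ and $p_t^1$ satisfies $\nabla^2p\ge(1-\delta)H$ on $B$ and has a critical point $\omega_*\in B$. We use the coordinates $\omega_*+\rho H^{-1/2}e$ with $\rho>0$ and $|e|=1$. Then, $\partial_\rho p\ge(1-\delta)\rho$ holds on $B$, and
\[
\int_B\beta_\varepsilon'(p)
=\frac1{\sqrt{\det H}}\iint\beta_\varepsilon'(p)\,\rho\,\mathrm d\rho\,\mathrm de
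\le\frac1{(1-\delta)\sqrt{\det H}}\iint\partial_\rho\bigl(\beta_\varepsilon(p)\bigr)\,\mathrm d\rho\,\mathrm de
\le\frac{\kappa(\omega)}{1-\delta}.
\]
By \eqref{eq:gamma}, the same bound holds for $\int_B\gamma_t$. This gives $|\dual w\varphi|\le(1-\delta)^{-1}\kappa(\omega)\sup_B|q\varphi|$ for $\varphi\in C_c^\infty(B_\omega)$. Shrinking $B$ and then $\delta$ completes the proof.
\end{proof}

\begin{remark}
No first-order information is lost in this rule. Suppose that $\Pi$ has a directional derivative at $\bar z$ in the direction $\opZ h$, where $h\in\Xad-\{\bar x\}$. Let $\mathcal C$ be the ray spanned by the associated tangent pair. Then, the sum of \eqref{eq:rule_x} and \eqref{eq:rule_C} is the inequality $\vartheta'(\bar x;h)\ge0$.
\end{remark}

\section{Stationarity conditions in nonregularized inverse optimal control}

\subsection{Derivation of stationarity conditions}

In order to avoid a clash with the circle constant, elements of $N$ are denoted by $\nu$ from now on.

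\begin{definition}\label{def:stat}
The point $\bar x\in\Xad$ is called \emph{C-stationary} if there are $\mu\in L^2(\Omega)$, $q\in V$, and $w\in V^\star$ with
\begin{subequations}\label{eq:C}
\begin{align}
&0\in F'_x(\bar x,\bar y)+\opD^\star\mu+\opE^\star q+\mathcal N_{\Xad}(\bar x),\label{eq:Cx}\\
&{-\Delta q}=F'_y(\bar x,\bar y)-\mu,\qquad-\Delta\mu=w,\label{eq:Cadj}\\
&\dual w{\varphi\bar p}=0&&\forall\varphi\in C_c^\infty(\R^d),\label{eq:Cp}\\
&q=0&&\text{a.e.\ on }\{|\bar u|<1\},\label{eq:Cq}\\
&\dual w{W\cdot\nabla\bar p}=-\int_\Omega\bar u\dv(qW)\,\mathrm d\omega&&\forall W\in C_c^\infty(\Omega;\R^d),\label{eq:Cint}\\
&\dual w{\varphi q}\ge0&&\forall\varphi\in C_c^\infty(\R^d),\ \varphi\ge0.\label{eq:Csign}
\end{align}
\end{subequations}
It is called \emph{M-stationary} if the multipliers can be chosen such that, in addition,
\begin{equation}\label{eq:M}
\forall\nu\in N\colon\qquad\dual w\nu\le0.
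\end{equation}
\end{definition}

Up to a common sign, $w$ and $q$ correspond to the multipliers $\bar w$ and $\bar\xi$ of \cite{MW}. The name of \eqref{eq:M} is explained after Theorem~\ref{thm:pointwise}. If $v\in V$ satisfies $|v|\le C|\bar p|$, then $C\bar p\pm v\in N$. Consequently, \eqref{eq:M} and $\dual w{\bar p}=0$ imply
\begin{equation}\label{eq:dominated}
\dual wv=0\qquad\text{for all }v\in V\text{ with }|v|\le C|\bar p|\text{ for some }C>0.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, every local minimizer $\bar x$ of \eqref{eq:IOC} is M-stationary. If $d=2$, the multipliers can be chosen such that \eqref{eq:mass} holds for all $\omega\in T_0$ as well.
\end{theorem}
\begin{proof}
Fix a finite set $J\subset T_0$. Let $\mathcal C$ consist of those pairs \eqref{eq:pairs} for which $W$ vanishes near $J$ and the summand $\nu\in N$ is constant near each point of $J$. This is a convex cone of tangent pairs by Lemma~\ref{lem:cone}. Near $J$, the functional $\xi$ vanishes, so $\opS\xi$ is harmonic there, and $\Delta v=s\Delta\bar p$ is $\frac12$-H\"older continuous. Hence, Theorem~\ref{thm:rule} is applicable. It provides multipliers which satisfy \eqref{eq:Cx}, \eqref{eq:Cadj}, \eqref{eq:Csign}, and \eqref{eq:mass} on $J$.

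We evaluate \eqref{eq:rule_C} for each of the ingredients of \eqref{eq:pairs} separately. The choice $s=\pm1$ gives $\dual w{\bar p}=0$, and $\zeta=-(1-|\bar u|)\sign q$ gives \eqref{eq:Cq}. Moreover, we obtain \eqref{eq:Cint} and \eqref{eq:M} for all $W$ and $\nu$ which are admissible in $\mathcal C$.

If $J\neq\varnothing$, it remains to remove the restrictions on $W$ and $\nu$. For $\omega\in J$, choose $\chi_\omega\in C_c^\infty(B_\omega)$ with values in $[0,1]$, equal to $1$ near $\omega$, and with pairwise disjoint supports. Testing with $\bar u(\omega)\chi_\omega\in N$ shows $\bar u(\omega)w_\omega\le0$. For arbitrary $\nu\in N$, the function $(1-\sum_\omega\chi_\omega)\nu$ is admissible, and $\dual w{\chi_\omega\nu}=w_\omega\nu(\omega)\le0$. Thus, \eqref{eq:M} holds. Similarly, $(1-\sum_\omega\chi_\omega)W$ is admissible for arbitrary $W$. For $\chi_\omega W$, both sides of \eqref{eq:Cint} vanish since $\nabla\bar p(\omega)=0$ and $\bar u$ is constant on $B_\omega$. Thus, \eqref{eq:Cint} holds. Condition \eqref{eq:Cp} follows from \eqref{eq:dominated}.

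We have shown that the set of all $\mu$ which satisfy \eqref{eq:C}, \eqref{eq:M}, and \eqref{eq:mass} on $J$ is nonempty. It is weakly compact by Lemma~\ref{lem:compact}, and it decreases as $J$ grows. Hence, the intersection over all finite sets $J\subset T_0$ is nonempty.
\end{proof}

For $W=0$ and $J=\varnothing$, the regularity of the desired states has not been used. Thus, all conditions except for \eqref{eq:Cint} and \eqref{eq:mass} remain necessary if $y_{\textup d}$ and $\opD$ merely take values in $L^2(\Omega)$.

\subsection{The pointwise form of the conditions}

Let $d\le3$, so that $q$ is continuous and $\bar p\in C^2(\Omega)$. We split the zeros of $\bar p$ in $\Omega$ into three disjoint sets:
\begin{itemize}
\item the set $R$ of \emph{regular switching points}, where $\nabla\bar p\ne0$;
\item the set $T$ of \emph{touching points}, near which $\bar u=1$ a.e.\ or $\bar u=-1$ a.e.;
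\item the set $\Sigma$ of all other zeros, called \emph{degenerate switching points}.
\end{itemize}
The set $\Sigma$ is closed in $\Omega$. It contains the singular regions, the accumulation points of $R$ outside $R$, and the crossings of switching surfaces. We define the Borel measure
\[
m(A):=\int_{A\cap R}\frac{2}{|\nabla\bar p|}\,\mathrm d\mathcal H^{d-1}.
\]

\begin{theorem}\label{thm:pointwise}
Let $d\le3$, and let $(\mu,q,w)$ satisfy \eqref{eq:C} and \eqref{eq:M}.
\begin{enumerate}
\item[(i)] On the open set $\Omega\setminus(T\cup\Sigma)$, we have $w=q\,m$. Moreover, $\int q^2\,\mathrm dm\le\dual wq<\infty$.
\item[(ii)] Near each point of $T$, the distribution $-\bar uw$ is a nonnegative measure which is concentrated on $T\cap\{\bar uq\le0\}$.
\item[(iii)] If $d\le2$, then $q=0$ on $\Sigma$. If $d=1$, then also $q'=0$ at each point of $\Omega$ where $R\cup\Sigma$ accumulates.
\end{enumerate}
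\end{theorem}
\begin{proof}
By \eqref{eq:dominated}, $w$ vanishes on $\Omega\cap\{\bar p\ne0\}$. By \eqref{eq:Csign}, the distribution $qw$ is a nonnegative measure on $\Omega$ of mass at most $\dual wq$. Since $H^2_{\textup{loc}}(\Omega)$ is an algebra, \eqref{eq:Cint} extends by density to all compactly supported $W\in H^2(\Omega;\R^d)$.

(i) Consider a ball on which some derivative $\partial_i\bar p$ has no zero, and a test function $\varphi$ supported in this ball. There, $\bar u=\sign\bar p$ holds almost everywhere. The choice $W:=\varphi e_i/\partial_i\bar p$ and the divergence theorem give
\[
\dual w\varphi=-\int_\Omega\bar u\,\partial_i\Bigl(\frac{q\varphi}{\partial_i\bar p}\Bigr)\mathrm d\omega
=2\int_R\frac{q\varphi}{\partial_i\bar p}\,\frac{\partial_i\bar p}{|\nabla\bar p|}\,\mathrm d\mathcal H^{d-1}
=\int q\varphi\,\mathrm dm .
\]
Thus, $qw=q^2m$ on $\Omega\setminus(T\cup\Sigma)$, which implies the estimate.

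(ii) On a ball where $\bar u$ is constant with $|\bar u|=1$, we have $\bar u\varphi\in N$ for all nonnegative test functions $\varphi$. Hence, $-\bar uw$ is a nonnegative measure there. It is supported in the zero set of $\bar p$, and $qw\ge0$ yields the claim.

(iii) Let $\omega_0$ be a zero of $\bar p$ with $\nabla\bar p(\omega_0)=0$ and $q(\omega_0)\ne0$. We have to show $\omega_0\in T$. Choose a ball $B\Subset\Omega$ around $\omega_0$ on which $|q|$ is bounded away from zero. Then, $m(B)<\infty$ by (i), and $|\bar u|=1$ a.e.\ on $B$ by \eqref{eq:Cq}. Furthermore, $w=(qw)/q$ is a measure on $B$. Replacing $W$ by $W/q$ in \eqref{eq:Cint} shows that the distributional gradient of $\bar u$ on $B$ is the measure $q^{-1}\nabla\bar p\;w$. This measure is concentrated on $R$. Thus, it suffices to show that $\omega_0$ is not in the closure of $R$, for then $\bar u$ is constant near $\omega_0$.

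Suppose that $R\ni\omega_n\to\omega_0$. For $d=1$, we get $m(\{\omega_n\})=2/|\bar p'(\omega_n)|\to\infty$, a contradiction. For $d=2$, let $Q$ be the rotation by a right angle, and let $c_n$ solve the Hamiltonian system
\[
\dot c_n=Q\nabla\bar p(c_n),\qquad c_n(0)=\omega_n .
\]
The vector field is of class $C^1$. The trajectory stays in $R$ because $\bar p$ is conserved and no equilibrium is reached in finite time. Its speed is $|\nabla\bar p|$, so the $m$-measure of an injective piece of the trajectory equals twice its duration. Fix $\tau>m(B)/2$. As $\omega_0$ is an equilibrium, $c_n$ exists on $[0,\tau]$ for large $n$ and converges uniformly to $\omega_0$ on this interval. It cannot be injective there, so it is periodic with a period of at most $\tau$.

The normalized velocities $e_n:=\dot c_n/\max|\dot c_n|$ solve $\dot e_n=Q\nabla^2\bar p(c_n)e_n$ on $\R$. They have mean zero over a period, so $|\int_0^se_n|\le\tau$ for all $s$. A subsequence converges locally uniformly to a solution $e$ of $\dot e=QHe$, where $H:=\nabla^2\bar p(\omega_0)$. This solution is bounded, has a bounded primitive, and satisfies $\max_{[0,\tau]}|e|=1$. From $(QH)^2=-(\det H)I$, we get $\ddot e=-(\det H)e$. If $\det H\le0$, then $e$ is constant by boundedness, and its bounded primitive forces $e=0$. This is impossible, so $\det H>0$. But then $\omega_0$ is an isolated zero of $\bar p$, which contradicts $\omega_n\to\omega_0$.

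Finally, let $d=1$, and let $\omega_n\in R\cup\Sigma$ be distinct points which converge to $\omega_0\in\Omega$. Rolle's theorem yields $\bar p'(\omega_0)=\bar p''(\omega_0)=0$. The point $\omega_0$ is not in $T$, so $\omega_0\in\Sigma$ and $q(\omega_0)=0$. If infinitely many $\omega_n$ belong to $\Sigma$, then $q'(\omega_0)=0$ is clear. Otherwise, (i) gives $q(\omega_n)^2/|\bar p'(\omega_n)|\to0$. Since $\bar p''$ is Lipschitz continuous, we have $|\bar p'(\omega_n)|\le C|\omega_n-\omega_0|^2$, and $q'(\omega_0)=0$ follows again.
\end{proof}

The touching points play the role of the biactive set. There, C-stationarity only requires $wq\ge0$, whereas strong stationarity would require $\bar uw\le0$ and $\bar uq\le0$. By (ii), $w$ charges only points where these two signs are correct. This implies the usual alternative of M-stationarity. It even excludes the half-axis $\{q=0,\ \bar uw>0\}$, as do the finite-dimensional conditions in \cite{Harder}.

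If there are no touching points, the system can be sufficient for the absence of descent directions although $\Sigma$ is large.

\begin{proposition}\label{prop:exact}
Let $d=2$, let $\Omega$ be of class $C^{1,1}$, and assume $T=\varnothing$ and $\nabla\bar p\ne0$ on the boundary of $\Omega$. Let $\Sigma$ be the union of a countable set and the closures of countably many connected open sets. If $\bar x$ is M-stationary, then its multipliers are unique, and
\[
\forall h\in\Xad-\{\bar x\}\colon\qquad\limsup_{t\downarrow0}\frac{\vartheta(\bar x+th)-\vartheta(\bar x)}t\ge0 .
\]
\end{proposition}
\begin{proof}
We have $\bar p\in C^1(\overline\Omega)$, and $|\bar p|$ dominates a positive multiple of the distance to the boundary in a boundary strip. In particular, $\Sigma$ is a compact subset of $\Omega$. Choose $\chi\in C_c^\infty(\Omega)$ with values in $[0,1]$ which equals $1$ outside a smaller strip. The space $\opS L^\infty(\Omega)\subset C^1(\overline\Omega)$ is dense in $V$. Hence, \eqref{eq:dominated} and Theorem~\ref{thm:pointwise} show that the multipliers of any M-stationarity system at $\bar x$ satisfy the linear conditions
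\begin{equation}\label{eq:linear}
\dual w{(1-\chi)v}=0\quad\forall v\in V,\qquad w=q\,m\text{ on }\Omega\setminus\Sigma,\qquad q=0\text{ on }\Sigma .
\end{equation}

We claim that \eqref{eq:linear} and $-\Delta q=-\mu$, $-\Delta\mu=w$ imply $\mu=0$. Capacities are taken with respect to $H^1$. The quasi-continuous representative of $\nabla q$ is finely continuous quasi-everywhere \cite[Section~6.4]{AH}. A connected planar set with more than one point is non-thin at each point of its closure \cite[Theorem~3.8.3]{Ransford}, and countable sets have capacity zero. Thus, $\nabla q=0$ holds quasi-everywhere on $\Sigma$. We now use the theorem of Hedberg and Netrusov \cite[Theorem~9.1.3]{AH}: if $f\in H^2(\R^2)$ vanishes on a closed set $\Sigma$ and $\nabla f$ vanishes quasi-everywhere on $\Sigma$, then there are $\eta_n\in C_c^\infty(\R^2\setminus\Sigma)$ with $0\le\eta_n\le1$ and $\eta_nf\to f$ in $H^2(\R^2)$. For $f:=\chi q$, this yields
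\[
-\|\mu\|^2=\dual wq=\dual w{\chi q}=\lim_{n\to\infty}\int\eta_n\chi q^2\,\mathrm dm\ge0 .
\]
This proves the claim, and uniqueness follows by taking differences.

Suppose that the upper limit in the assertion is smaller than $-\delta<0$ for some $h$. Choose $x^\star\in\XX^\star$ with $\dual{x^\star}h=1$. Then, $\bar x$ is a local minimizer of \eqref{eq:IOC} with the objective $-F(x,y)-\delta\dual{x^\star}x$ and the parameter set $\bar x+[0,1]h$. Theorem~\ref{thm:main} provides multipliers for this problem. By the claim, they are the negatives of the multipliers $(\mu,q,w)$ of the original problem. We obtain $\dual{F'_x(\bar x,\bar y)+\opD^\star\mu+\opE^\star q}h\le-\delta$, which contradicts \eqref{eq:Cx}.
\end{proof}

The next two examples show that the singular parts of $w$ are present at actual minimizers. In both of them, we have $\XX=\Xad=\R$, $\bar x=0$, $\opE=0$, $\opD x=xf$, and $y_{\textup d}:=\opS\bar u-\Delta\bar p$ for a prescribed pair $(\bar p,\bar u)\in\mathcal G$. Furthermore, $F(x,y):=bx+(a,y)$ with $b\in\R$.

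\begin{example}[A touching point in the plane]\label{ex:touch}
Let $\Omega$ be the unit disc, $\bar p:=|\omega|^2(1-|\omega|^2)$, $\bar u:=1$, and $f:=4$. Then, $(\opS f)(0)=1$ and $\kappa(0)=2\pi$. The function $G:=\opS\delta_0=-\frac1{2\pi}\log|\omega|$ satisfies $(\opS G)(0)=\|G\|^2=\frac1{8\pi}$.

For $v\in V\cap C^1(\overline\Omega)$, the set $\{\bar p+tv<0\}$ shrinks to the origin and has area $\pi t\,v(0)_-+o(t)$. Thus, $(v,-2\pi v(0)_-\delta_0)$ is a tangent pair. We use $v=\opS f$ and $v=-\opS f+\frac{8\pi}5\opS G$ in \eqref{eq:tangent} and obtain
\[
\vartheta'(0;1)=b,\qquad\vartheta'(0;-1)=-b-\tfrac{8\pi}5(a,G).
\]
By \eqref{eq:dominated}, each multiplier of the M-stationarity system has the form $w=w_0\delta_0$. Then, \eqref{eq:Cx} and \eqref{eq:Cadj} read $w_0=-b$ and $q(0)=(a,G)+\frac b{8\pi}$.

For $a:=-4$, we have $(a,G)=-1$, and $\bar x$ is a strict local minimizer if $0<b<\frac{8\pi}5$. The system \eqref{eq:mass}, \eqref{eq:C}, \eqref{eq:M} is solvable if and only if $0\le b\le\frac{8\pi}5$. Hence, the constant in \eqref{eq:mass} is optimal. For $a:=4$ and $-8\pi\le b<0$, the point $\bar x$ is C-stationary although $1$ is a descent direction. Condition \eqref{eq:M} rejects this point.
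\end{example}

\begin{example}[A multiplier which is not a measure]
Let $\Omega:=(-1,1)$, $\bar p:=\omega^3(1-\omega^2)$, $\bar u:=\sign\omega$, $f:=6\omega$, and $a:=-f$. Define $\ell\in V^\star$ by $\dual\ell v:=v'(0)$. Then, $\dual\ell{\opS f}=1$, and $G:=\opS\ell=\frac12(1-|\omega|)\sign\omega$ satisfies $\|G\|^2=\frac16$.

For odd $v\in V$, the function $\sign(\bar p+tv)$ differs from $\bar u$ on a symmetric set which is asymptotic to $\{\omega^2<t\,v'(0)_-\}$. Thus, $(v,-2v'(0)_-\ell)$ is a tangent pair. The choices $v=\opS f$ and $v=-\opS f+\frac32\opS G$ give $\vartheta'(0;1)=b$ and $\vartheta'(0;-1)=\frac32-b$. Hence, $\bar x$ is a strict local minimizer for $0<b<\frac32$.

By \eqref{eq:dominated}, each multiplier of the M-stationarity system has the form $w=w_0\delta_0+w_1\ell$. Since $0\in\Sigma$ and the functions $a$ and $G$ are odd, we have $0=q(0)=-w_0\|\opS\delta_0\|^2$. Condition \eqref{eq:Cx} yields $w_1=-b$. Therefore, $w=b\,\delta_0'$.
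\end{example}

\subsection{Upper level objectives which track the control}

Let $\psi^u(x)$ be the optimal control of \eqref{eq:P}. For a given observation $u_{\textup o}$, we consider the problem
\begin{equation}\label{eq:tracking}
\begin{aligned}
F(x,\psi^y(x))+\tfrac12\|\psi^u(x)-u_{\textup o}\|^2&\,\to\,\min_x\\
x&\,\in\,\Xad ,
\end{aligned}
\end{equation}
whose objective has the form used in \cite{MW}.

\begin{corollary}\label{cor:tracking}
Let $u_{\textup o}\in V$, and let $\bar x$ be a local minimizer of \eqref{eq:tracking} with $|\bar u|=1$ a.e.\ on $\Omega$. Then, the conclusions of Theorem~\ref{thm:main} hold with $F$ replaced by
\[
\tilde F(x,y):=F(x,y)+(y,\Delta u_{\textup o})+(\opE x,u_{\textup o}).
\]
\end{corollary}
\begin{proof}
For $u\in\Uad$, we have $\frac12\|u-u_{\textup o}\|^2\le\frac12|\Omega|+\frac12\|u_{\textup o}\|^2-(u,u_{\textup o})$, with equality for $u=\bar u$. The state equation gives $-(u,u_{\textup o})=(y,\Delta u_{\textup o})+(\opE x,u_{\textup o})$. Up to a constant, $\tilde F(x,\psi^y(x))$ is therefore a majorant of the objective in \eqref{eq:tracking} which touches it at $\bar x$. Thus, $\bar x$ is a local minimizer of \eqref{eq:IOC} with the objective $\tilde F$.
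\end{proof}

\begin{example}[Failure for a singular control]\label{ex:singular}
Let $\Omega:=(0,1)$, $\XX=\Xad=\R$, $y_{\textup d}=u_{\textup o}=0$, and $\opE=0$. Let $\opD x$ be the constant function $x$, and set $F(x,y):=\frac12\|y-1\|^2$. At $\bar x=0$, we have $\bar u=\bar y=0$.

Let $x\neq0$ and $u:=\psi^u(x)$. Almost everywhere on the zero set of the associated switching function, we have $\opS u=x$ and, thus, $u=0$. Hence, $u$ takes values in $\{-1,0,1\}$, and $\|u\|^2=\|u\|_{L^1(\Omega)}$. The function $\opS u/x$ is the projection of $1$ onto $|x|^{-1}\opS\Uad$. These sets increase to a dense subspace of $L^2(\Omega)$ as $|x|\downarrow0$, so $\opS u/x\to1$. If $\|u\|_{L^1(\Omega)}/|x|$ were bounded along a sequence $x\to0$, then $\opS u/x$ would be bounded in $H^1_0(\Omega)$, contradicting $1\notin H^1_0(\Omega)$. Consequently, $\|u\|^2/|x|\to\infty$. Since the first term in \eqref{eq:tracking} is locally Lipschitz continuous, $\bar x$ is a strict local minimizer.

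However, \eqref{eq:Cq} and \eqref{eq:Cadj} force $q=0$ and $\mu=-1$, which violates \eqref{eq:Cx}.
\end{example}

\begin{remark}
Several questions remain open. The proof of Theorem~\ref{thm:pointwise}\,(iii) is restricted to $d\le2$, and we do not have a full pointwise description of the multipliers on $\Sigma$ for $d\ge3$. We also do not know which conditions replace those of Corollary~\ref{cor:tracking} if $u_{\textup o}$ is discontinuous. Finally, our argument relies on the Lipschitz continuity of the optimal state. This property can be lost if the lower level objective observes only a part of the state, as in the optimal measuring problem of \cite{MW} with $\sigma=0$.
\end{remark}

\end{document}
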